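# Matching While Learning: A Short Proof of the Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johari, Kamble and Kanoria studied a platform that assigns a limited supply of jobs to workers of unknown type, each of whom performs $N$ jobs. They showed that the optimal regret is $(C+o(1))\log N/N$ for an explicit constant $C$, that their policy DEEM attains it, and that DEEM has regret $O(\log\log N/N)$ when $C=0$. We give a short, self-contained proof of the whole theorem, for the same policy and under the same hypotheses. One telescoping inequality bounds both the time spent guessing a worker's type and the time spent confirming a correct guess. A change of measure bounds the cost of all incorrect guesses. The proof needs no random-walk estimates, concentration inequalities or imported bandit theorems.

**Keywords:** matching, learning, multi-armed bandit, capacity constraints, change of measure.

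## 1. Introduction

A platform that matches workers to jobs finds out what a worker can do by watching her work. When jobs are scarce, each such experiment takes a job away from someone else. Johari, Kamble and Kanoria (2021), henceforth JKK, determined the cost of this learning to leading order. Their policy, *Decentralized Explore-then-Exploit for Matching* (DEEM), charges every job a shadow price. It guesses a worker's type, confirms the guess as cheaply as possible, and then exploits the resulting label.

For intuition, consider two kinds of translators who proofread equally well, only one of which can also interpret. Suppose that at the prevailing prices the skilled kind should interpret and the other should proofread. Proofreading never separates them, so the platform must give about $\log N$ interpreting jobs to workers who are bad at them. JKK's theorem identifies the exact constant in this loss.

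The difficulty in analyzing DEEM is that it can change its mind. It may abandon a correct guess, adopt an incorrect one, and return to guessing many times. JKK follow these transitions through a case analysis, two lemmas on random walks, and a pair of coupled inequalities for the worst-case regret over two classes of priors. They import their lower bound, and a hitting-time estimate, from Agrawal et al. (1989).

Our contribution is a proof in which the order of the transitions plays no role. It rests on three observations.

*First*, a sum of small powers of the posterior odds against the true type never increases in expectation, whatever the policy does. It contracts during guessing and during confirmation of the true type. Telescoping its logarithm counts the steps of either kind, however they are interleaved with other steps.

*Second*, DEEM confirms a type $a$ only on histories where $a$ has at least $\log N$ times the posterior weight of every other type. The expected time spent confirming $a$ when it is false is therefore $O(1/\log N)$ times the expected time when it is true. Hence it is $O(1)$.

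*Third*, the capacity constraints can be met by inverting one linear map that does not depend on $N$.

We also prove the lower bound directly. The only outside facts we use are linear programming duality and the AM–GM, Jensen and Cauchy–Schwarz inequalities.

Section 2 reviews earlier work. Sections 3 and 4 recall the model and DEEM. Section 5 states the theorem and sketches its proof, and Section 6 concludes. The appendices contain the complete proofs.

## 2. Related literature

Three lines of work bear on our argument.

**Matching with unknown types.** The model, the policy, the theorem and the reduction by shadow prices are due to JKK. Our Lemma 1 is a linear-algebra version of their argument on connected components. Hsu et al. (2018) and Kalvit and Zeevi (2022) study related models with other policies. We know of no proof of JKK's theorem other than the original one.

**Structured bandits.** Constants such as $C$ go back to Lai and Robbins (1985), Agrawal et al. (1989) and Graves and Lai (1997). Dong and Ma (2022) attain such a constant with a simple three-stage algorithm, which avoids repeated guessing by falling back on a standard bandit algorithm. Their theorem does not cover DEEM, capacities or the $\log\log N$ rate. It also assumes a unique optimal action, which fails here whenever a capacity binds (JKK, Fact 1).

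Our lower bound adapts a standard method. It combines the divergence identity, as in Garivier et al. (2019) and Dong and Ma (2022), with the usual proof of the inequality of Bretagnolle and Huber (1979); see Tsybakov (2009, Chapter 2).

**Active hypothesis testing.** Confirming a guess with a tailored mixture of experiments originates with Chernoff (1959). Naghshvar and Javidi (2013) analyze a two-mode version. The change of measure we use is that of Wald (1945). Fractional powers of likelihood ratios are also classical; see Forré (2026) for a recent account.

The closest antecedent of our potential is in Kartik et al. (2019, Definition 7). They choose experiments over a fixed horizon by the one-step contraction factor of the same sum of powers. Telescoping the logarithm of a sum of weights is familiar from online learning (Cesa-Bianchi and Lugosi 2006). What we add is the use of these tools to count the steps in each mode of DEEM separately, which removes the analysis of transitions.

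## 3. The model and the optimization problem

This section recalls JKK's steady-state problem and expresses regret in terms of a single worker.

### 3.1. Preliminaries

**Workers and jobs.** The sets $\mathcal I$ of worker types and $\mathcal J$ of job types are finite. Worker type $i$ has mass $\rho_i>0$, with $\sum_i\rho_i=1$, and job type $j$ has capacity $\mu_j>0$. Matching $i$ with $j$ yields an independent reward $r\in\{0,1\}$ with law $q_i(\cdot|j)$ and mean $A(i,j)\in[0,1]$. The set $\mathcal J$ includes an empty job with zero reward and infinite capacity.

Throughout, the rows of $A$ are distinct and the *generalized imbalance condition* holds:
$$
\sum_{i\in\mathcal I'}\rho_i\ne\sum_{j\in\mathcal J'}\mu_j
\qquad\text{for all }\emptyset\ne\mathcal I'\subseteq\mathcal I,\ \ \mathcal J'\subseteq\mathcal J. \tag{1}
$$

**Policies.** Each worker performs $N$ jobs. Her history at time $k$ is $H_k=((j_1,r_1),\dots,(j_k,r_k))$. A *worker-history-only* (WHO) policy $\pi$ draws $j_{k+1}$ from a distribution $\pi(H_k,\cdot)$. Write $\mathrm P_i$ and $\mathrm E_i$ for probability and expectation when her type is $i$. The unnormalized posterior is
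$$\lambda_k(i)=\rho_i\prod_{t\le k}q_i(r_t|j_t).$$
The probability of a given history then satisfies
$$
\rho_i\,\mathrm P_i(H_k)=\lambda_k(i)\prod_{t\le k}\pi(H_{t-1},j_t), \tag{2}
$$
where the last product does not depend on $i$. We ignore histories that have probability zero under every type.

### 3.2. The optimization problem

Let $n(i,j)$ be the expected number of type $j$ jobs given to a type $i$ worker. The steady-state routing matrix of $\pi$ is $x_\pi=n/N$. A row-stochastic matrix $x$ places *load* $m_j(x)=\sum_i\rho_i x(i,j)$ on job type $j$. The policy is *feasible* if $m_j(x_\pi)\le\mu_j$ for all $j$. The aim is to maximize, over feasible policies,
$$W^N(\pi)=\sum_{i,j}\rho_i\,x_\pi(i,j)A(i,j).$$

### 3.3. The benchmark: Known worker types

Let $V^*$ be the maximum of $\sum_{i,j}\rho_i x(i,j)A(i,j)$ over all row-stochastic $x$ with $m_j(x)\le\mu_j$ for all $j$. Fix a maximizer $x^*$, and let $p^*\ge0$ be optimal dual prices for the capacities. Define
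$$
S=\{(i,j):x^*(i,j)>0\},\qquad \mathcal J_{\rm full}=\{j:m_j(x^*)=\mu_j\},
$$
$$
U(i)=\max_j\,[A(i,j)-p_j^*],\qquad \Delta(i,j)=U(i)-A(i,j)+p^*_j\ge0 .
$$
We call $\Delta(i,j)$ the *cost* of job $j$ for type $i$, and put $\mathcal J(i)=\{j:\Delta(i,j)=0\}$. Complementary slackness gives
$$
\Delta(i,j)=0\ \text{ for }(i,j)\in S,\qquad p_j^*=0\ \text{ for }j\notin\mathcal J_{\rm full}. \tag{3}
$$

Condition (1) enters only through the following lemma, proved in Appendix A.

**Lemma 1.** *Consider the linear map that sends a real matrix supported on $S$ to its row sums and to its column sums indexed by $\mathcal J_{\rm full}$. This map is onto $\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal J_{\rm full}}$. Moreover, $p^*$ is unique.*

### 3.4. Regret

Let $R_i=\sum_j n(i,j)\Delta(i,j)$ be the expected lifetime cost of a type $i$ worker. Substitute $A(i,j)=U(i)+p_j^*-\Delta(i,j)$ into both $V^*$ and $W^N(\pi)$, and use (3). This gives
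$$
N\big(V^*-W^N(\pi)\big)=\sum_i\rho_iR_i+N\sum_{j\in\mathcal J_{\rm full}}p_j^*\big(\mu_j-m_j(x_\pi)\big). \tag{4}
$$
The last sum is nonnegative for every feasible policy.

## 4. DEEM: The policy of Johari, Kamble and Kanoria

**Learning goals.** Type $i$ must be strongly distinguished from the types in
$$\mathrm{Str}(i)=\{b:\mathcal J(i)\not\subseteq\mathcal J(b)\}.$$
Let $\mathrm{KL}(i,b|j)=\sum_r q_i(r|j)\log\frac{q_i(r|j)}{q_b(r|j)}\in[0,\infty]$, where terms with $q_i(r|j)=0$ vanish. For $w\in\mathbb R_+^{\mathcal J}$, put
$$
c_i(w)=\sum_jw_j\Delta(i,j),\qquad D_{ib}(w)=\sum_jw_j\mathrm{KL}(i,b|j),\qquad h_i(w)=\min_{b\in\mathrm{Str}(i)}D_{ib}(w).
$$
We use the conventions $0\cdot\infty=0$, $\min\emptyset=\infty$ and $1/\infty=0$. The least cost per unit of information is
$$
C(i)=\inf\Big\{\frac{c_i(\alpha)}{h_i(\alpha)}:\ \alpha\text{ a distribution on }\mathcal J,\ h_i(\alpha)>0\Big\}. \tag{5}
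$$
Let $\alpha_0$ be uniform on $\mathcal J$. Since the rows of $A$ are distinct, $g_i:=\min_{b\ne i}D_{ib}(\alpha_0)>0$, and so $C(i)<\infty$. DEEM fixes a minimizer $\alpha(i)$ of (5), independent of $N$. JKK specify a rule for choosing among minimizers; our proof applies to any choice.

**The policy.** Let $N\ge3$. Say that type $a$ *leads* at time $k$ if
$$\lambda_k(a)\ge(\log N)\,\lambda_k(b)\qquad\text{for all }b\ne a.$$
At most one type leads, and a leader is the maximum a posteriori type. The worker receives a permanent *label* $a$ at the first time $k\ge1$ at which some type $a$ leads and
$$\lambda_k(a)\ge N\lambda_k(b)\qquad\text{for all }b\in\mathrm{Str}(a).$$
The policy $\mathrm{DEEM}_N$ draws job $k+1$ as follows.

| State at time $k$ | Mode | Job distribution |
|---|---|---|
| No label, no leader | Guessing | $\alpha_0$ |
| No label, $a$ leads | Confirmation of $a$ | $\alpha(a)$ |
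| Label $a$ | Exploit | $y^*(a,\cdot)$ |

The first two modes form the Explore phase. The matrix $y^*$ is any row-stochastic matrix supported on $S$ for which
$$
m_j(x_{\mathrm{DEEM}_N})=\mu_j\ \ (j\in\mathcal J_{\rm full}),\qquad m_j(x_{\mathrm{DEEM}_N})<\mu_j\ \ (j\notin\mathcal J_{\rm full}). \tag{6}
$$

**Proposition 1.** *Such a matrix $y^*$ exists for all sufficiently large $N$.*

The proof is in Appendix B.

**Remark 1 (Minimizers).** JKK's definition of DEEM presupposes that (5) is attained. This is trivial if $\mathrm{Str}(i)=\emptyset$. It also holds when all divergences are finite, because (5) then rescales to the linear program of minimizing $c_i(w)$ subject to $w\ge0$ and $h_i(w)\ge1$. Our proof allows infinite divergences. The lower bound does not use a minimizer, and Proposition C.2 covers any fixed $\alpha(i)$ with $h_i(\alpha(i))>0$.

## 5. Main result

The following is Theorem 1 of JKK, with an explicit value for their constant $K$.

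**Theorem 1.** *Suppose that the rows of $A$ are distinct and that (1) holds. Let $C=\sum_i\rho_iC(i)$.*

1. *(Lower bound) Every sequence $(\pi_N)$ of feasible WHO policies satisfies*
$$\liminf_{N\to\infty}\frac N{\log N}\big(V^*-W^N(\pi_N)\big)\ge C.$$
2. *(Upper bound) $\mathrm{DEEM}_N$ is feasible for all sufficiently large $N$, and*
$$\limsup_{N\to\infty}\frac N{\log N}\big(V^*-W^N(\mathrm{DEEM}_N)\big)\le C.$$
3. *If $C=0$, then*
$$\limsup_{N\to\infty}\frac N{\log\log N}\big(V^*-W^N(\mathrm{DEEM}_N)\big)\le K:=\sum_i\rho_i\frac{c_i(\alpha_0)}{g_i}<\infty.$$

### 5.1. Proof sketch

By (4) and (6), it is enough to estimate each $R_i$. Appendix C gives the full proof.

**Lower bound on regret.** Let $b\in\mathrm{Str}(i)$. If a job in $\mathcal J(i)$ separates $i$ from $b$, then information against $b$ costs nothing. Otherwise $i$ and $b$ have no optimal job in common. A policy that serves both well must then collect about $\log N$ units of information against $b$. By (5), this costs about $C(i)\log N$.

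**Upper bound on regret.** We sort the jobs of a type $i$ worker by mode.

| Mode | Expected cost | Reason |
|---|---|---|
| Guessing | $O(\log\log N)$ | Telescoping, threshold $\log N$ |
| Confirmation of $i$ | $\le(C(i)+o(1))\log N$ | Telescoping, threshold $N$ |
| Confirmation of $a\ne i$ | $O(1)$ | Change of measure |
| Exploit, label $a$ with $i\in\mathrm{Str}(a)$ | $O(1)$ | Change of measure |
| Exploit, any other label | $0$ | Only jobs in $\mathcal J(i)$ are used |

When $C(i)=0$, the second row is also $O(1)$.

## 6. Conclusion

The regret of DEEM is controlled by the expected number of steps in each mode, and these numbers can be bounded without following the policy from one mode to the next. The counting lemma in Appendix B places no restriction on the steps it does not count. It may therefore be useful for other policies that interrupt and resume a test. Our argument does rely on a finite type space, and we make no claim beyond that setting.

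## A. Appendix to Section 3

### A.1. Proof of Lemma 1: Row and column sums can be adjusted freely

Let $(v,u)\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal J_{\rm full}}$ be orthogonal to the image, and set $u_j=0$ for $j\notin\mathcal J_{\rm full}$. Then $v_i+u_j=0$ for all $(i,j)\in S$.

Fix $\theta\ne0$, and let $\mathcal I'=\{i:v_i=\theta\}$ and $\mathcal J'=\{j:u_j=-\theta\}\subseteq\mathcal J_{\rm full}$. For $(i,j)\in S$, we have $i\in\mathcal I'$ if and only if $j\in\mathcal J'$. Hence
$$\sum_{i\in\mathcal I'}\rho_i=\sum_{i\in\mathcal I',\,j\in\mathcal J'}\rho_ix^*(i,j)=\sum_{j\in\mathcal J'}\mu_j.$$
By (1), $\mathcal I'$ is empty. So is $\mathcal J'$, because capacities are positive. Thus $(v,u)=0$ and the map is onto.

Every optimal dual pair $(U,p^*)$ satisfies (3). The difference of two such pairs is therefore a vector $(v,u)$ as above, and so it vanishes. ∎

## B. Appendix to Section 4

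### B.1. A counting lemma

**Lemma B.1.** *Fix a type $i$, a set $B\subseteq\mathcal I$, and a distribution $\alpha$ with $h:=\min_{b\in B}D_{ib}(\alpha)>0$. Let $M>1$. Under any WHO policy, mark some of the times $k\in\{0,\dots,N-1\}$, with the mark at time $k$ determined by $H_k$. Suppose that at every marked time*

- *job $k+1$ is drawn from $\alpha$, and*
- *$\lambda_k(i)<M\lambda_k(b)$ for some $b\in B$.*

*Let $T$ be the number of marked times. Then, as $M\to\infty$,*
$$\mathrm E_iT\le\big(1/h+o(1)\big)\log M,\qquad\text{and}\qquad \mathrm E_iT=O(1)\ \text{ if }h=\infty.$$
*Both bounds are uniform in $N$, the policy and the marking.*

*Proof.* Assume $B\ne\emptyset$, since otherwise $T=0$. We work under $\mathrm P_i$, so $\lambda_k(i)>0$. A job $j$ with reward $r$ multiplies $\lambda(b)/\lambda(i)$ by $Y_b=q_b(r|j)/q_i(r|j)$. For $s\in(0,1)$ and every job $j$, the AM–GM inequality gives
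$$
\mathrm E_i[Y_b^s\mid j]=\sum_r q_i(r|j)^{1-s}q_b(r|j)^s\le1, \tag{7}
$$
with strict inequality if $A(i,j)\ne A(b,j)$. With $j$ drawn from $\alpha$, define
$$\delta(s)=\min_{b\in B}\mathrm E_i[1-Y_b^s].$$
This is positive because $h>0$. Each $Y_b$ takes finitely many values, and $(1-y^s)/s\to-\log y$ as $s\downarrow0$ for every $y\ge0$. Hence $\delta(s)/s\to h$.

Let $\chi_k$ be the indicator that time $k$ is marked, and set
$$Z_k=\sum_{b\in B}\Big(\frac{M\lambda_k(b)}{\lambda_k(i)}\Big)^s.$$
Use (7) at unmarked times and the definition of $\delta$ at marked times. This gives
$$\mathrm E_i[Z_{k+1}-Z_k\mid H_k]\le-\delta(s)\chi_kZ_k.$$
Also $Z_k\ge1$ at marked times. For any $\varepsilon>0$, the inequality $\log x\le x-1$ now yields
$$
\mathrm E_i\Big[\log\frac{\varepsilon+Z_{k+1}}{\varepsilon+Z_k}\,\Big|\,H_k\Big]\le-\delta(s)\chi_k\frac{Z_k}{\varepsilon+Z_k}\le-\frac{\delta(s)}{1+\varepsilon}\chi_k.
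$$
Take expectations and sum over $k<N$. Since $Z_N\ge0$ and $Z_0\le|B|M^s/\rho_i$, we obtain
$$
\mathrm E_iT\le\frac{1+\varepsilon}{\delta(s)}\log\Big(1+\frac{|B|M^s}{\varepsilon\rho_i}\Big). \tag{8}
$$

As $M\to\infty$, the right side divided by $\log M$ tends to $(1+\varepsilon)s/\delta(s)$. Letting $s,\varepsilon\downarrow0$ proves the first bound.

If $h=\infty$, each $Y_b$ vanishes with positive probability, so $\delta(s)\to\min_b\mathrm P_i(Y_b=0)>0$ as $s\downarrow0$. In (8), fix $M$, take $\varepsilon=1$ and let $s\downarrow0$. The resulting bound is finite and independent of $M$. ∎

### B.2. Estimates for the Explore phase

Let $G$ be the number of Guessing jobs, and let $T_a$ be the number of jobs spent in Confirmation of $a$. The laws of these counts and of the label do not depend on the Exploit matrix, which may be arbitrary in the next lemma. Abbreviate $h_i=h_i(\alpha(i))>0$. From here on, asymptotic notation refers to $N\to\infty$ with the instance and the $\alpha(i)$ fixed.

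**Lemma B.2.** *For every type $i$ and every $a\ne i$:*

(a) *$\mathrm E_iG\le(1/g_i+o(1))\log\log N$.*

(b) *$\mathrm E_iT_i\le(1/h_i+o(1))\log N$, and $\mathrm E_iT_i=O(1)$ if $h_i=\infty$.*

(c) *$\mathrm E_iT_a=O(1)$.*

(d) *$\mathrm P_i(\text{label }a)\le1/(\rho_i\log N)$. If $i\in\mathrm{Str}(a)$, then $\mathrm P_i(\text{label }a)\le1/(\rho_iN)$.*

*Proof.* (a) During Guessing, $i$ does not lead. Apply Lemma B.1 to the Guessing times, with $B=\mathcal I\setminus\{i\}$, $\alpha=\alpha_0$ and $M=\log N$.

(b) If DEEM is in Confirmation of $i$ at a time $k\ge1$, then $i$ leads but no label has been assigned. So $\lambda_k(i)<N\lambda_k(b)$ for some $b\in\mathrm{Str}(i)$. Apply Lemma B.1 to these times, with $B=\mathrm{Str}(i)$, $\alpha=\alpha(i)$ and $M=N$. Time $0$ adds at most one job.

For the remaining parts, let $F$ be an event determined by $H_k$ on which $\lambda_k(a)\ge M\lambda_k(i)$. Summing (2) over the histories in $F$ gives
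$$
\mathrm P_i(F)\le\frac{\rho_a}{\rho_iM}\,\mathrm P_a(F). \tag{9}
$$

(c) Let $F$ be the event that DEEM is in Confirmation of $a$ at time $k$. Then (9) applies with $M=\log N$. Sum over $k$ and use (b) for type $a$:
$$\mathrm E_iT_a\le\frac{\rho_a}{\rho_i\log N}\,\mathrm E_aT_a=O(1).$$

(d) Let $F$ be the event that label $a$ is assigned at time $k$. Then (9) applies with $M=\log N$, and with $M=N$ if $i\in\mathrm{Str}(a)$. These events are disjoint for different $k$, so summing over $k$ proves both bounds. ∎

### B.3. Proof of Proposition 1: Constructing $y^*$

Draw a worker's type from $\rho$, and run DEEM with an arbitrary row-stochastic Exploit matrix $y$. Let $Nm_j^{\rm xplr}$ be her expected number of type $j$ jobs during Explore. Let $NL_a$ be her expected number of Exploit jobs under label $a$. Neither quantity depends on $y$, and the load on $j$ is
$$m_j^{\rm xplr}+\sum_aL_a\,y(a,j).$$
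By Lemma B.2, a worker of any type performs, in expectation, $O(\log N)$ Explore jobs and $O(N/\log N)$ jobs under an incorrect label. Hence $m_j^{\rm xplr}\to0$ and $L_a\to\rho_a$.

Fix a linear right inverse of the map in Lemma 1. It produces a matrix $z=o(1)$, supported on $S$, with row sums $L_a-\rho_a$ and with column sums $-m_j^{\rm xplr}$ for $j\in\mathcal J_{\rm full}$. Set
$$y^*(a,j)=\frac{\rho_ax^*(a,j)+z(a,j)}{L_a}.$$
For large $N$, this matrix is well defined, nonnegative and supported on $S$, and its rows sum to one. The resulting load on $j$ is
$$m_j^{\rm xplr}+m_j(x^*)+\sum_az(a,j).$$
This equals $\mu_j$ for $j\in\mathcal J_{\rm full}$, and it tends to $m_j(x^*)<\mu_j$ for every other $j$. So (6) holds for large $N$. ∎

## C. Appendix to Section 5

### C.1. Proof of Theorem 1: The regret bounds

We begin with the lower bound.

**Proposition C.1.** *Uniformly over WHO policies,*
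$$\sum_i\rho_iR_i\ge C(\log N-\log\log N)-O(1).$$

*Proof.* We may assume $\sum_i\rho_iR_i\le C\log N$, so that every $R_i$ is $O(\log N)$. Fix $i$. Following JKK, call $b\in\mathrm{Str}(i)$ *difficult* if $A(b,j)=A(i,j)$ for all $j\in\mathcal J(i)$.

Let $b$ be difficult. Then $A(b,j)-p^*_j$ is constant on $\mathcal J(i)$, so $\mathcal J(i)$ is either contained in $\mathcal J(b)$ or disjoint from it. Since $b\in\mathrm{Str}(i)$, the two sets are disjoint. Therefore
$$\gamma:=\min_j\,[\Delta(i,j)+\Delta(b,j)]>0.$$
For a complete history $H$, put $f_a(H)=\sum_{t\le N}\Delta(a,j_t)$. Then $\mathrm E_af_a=R_a$, and $\sqrt{f_i}+\sqrt{f_b}\ge\sqrt{\gamma N}$ on every history.

Write $D=D_{ib}(n(i,\cdot))$, and suppose first that $D<\infty$. By (2), and by conditioning on each job in turn,
$$\mathrm E_i\log\frac{\mathrm P_i(H_N)}{\mathrm P_b(H_N)}=\sum_{t\le N}\mathrm E_i\,\mathrm{KL}(i,b|j_t)=D.$$
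Jensen's inequality gives $e^{-D/2}\le\sum_H\sqrt{\mathrm P_i(H)\mathrm P_b(H)}$. By Cauchy–Schwarz,
$$
\sqrt{\gamma N}\,e^{-D/2}\le\sum_H\Big(\sqrt{f_i(H)}+\sqrt{f_b(H)}\Big)\sqrt{\mathrm P_i(H)\mathrm P_b(H)}\le\sqrt{R_i}+\sqrt{R_b}.
$$
The right side is $O(\sqrt{\log N})$. Hence
$$D\ge\ell_N:=\log N-\log\log N-K'$$
for a constant $K'$ that depends only on the instance. The same bound is trivial if $D=\infty$.

Now let $w=n(i,\cdot)+\beta\mathbf 1_{\mathcal J(i)}$ with $\beta>0$. The added jobs cost nothing, so $c_i(w)=R_i$. Each $b\in\mathrm{Str}(i)$ that is not difficult has $\mathrm{KL}(i,b|j)>0$ for some $j\in\mathcal J(i)$. A large enough $\beta$ therefore gives $h_i(w)\ge\ell_N$, which is positive for large $N$. The ratio in (5) is invariant under scaling, so
$$C(i)\le\frac{c_i(w)}{h_i(w)}\le\frac{R_i}{\ell_N}.$$
Multiply by $\rho_i\ell_N$ and sum over $i$. ∎

Next we bound the cost of DEEM.

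**Proposition C.2.** *Run DEEM with any fixed distributions $\alpha(i)$ such that $h_i>0$, and with any Exploit matrix supported on $S$. Then, for every $i$,*
$$R_i\le\Big(\frac{c_i(\alpha(i))}{h_i}+o(1)\Big)\log N.$$
*If $c_i(\alpha(i))/h_i=0$, then $R_i\le\big(c_i(\alpha_0)/g_i+o(1)\big)\log\log N$.*

*Proof.* By (3), Exploit jobs under label $a$ lie in $\mathcal J(a)$. If $i\notin\mathrm{Str}(a)$, then $\mathcal J(a)\subseteq\mathcal J(i)$, and these jobs cost type $i$ nothing. The mode of each job is determined before that job is drawn. Writing $\bar\Delta=\max_j\Delta(i,j)$, we therefore have
$$
R_i\le c_i(\alpha_0)\,\mathrm E_iG+c_i(\alpha(i))\,\mathrm E_iT_i+\bar\Delta\Big(\sum_{a\ne i}\mathrm E_iT_a+N\sum_{a:\,i\in\mathrm{Str}(a)}\mathrm P_i(\text{label }a)\Big).
$$
The expression in parentheses is $O(1)$ by Lemma B.2(c) and (d). Parts (a) and (b) now give the first claim.

If $c_i(\alpha(i))/h_i=0$, then $c_i(\alpha(i))=0$ or $h_i=\infty$. The second term is zero in the first case, and it is $O(1)$ in the other by part (b). Part (a) then gives the second claim. ∎

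*Proof of Theorem 1.* For a feasible policy, (4) gives $N(V^*-W^N(\pi))\ge\sum_i\rho_iR_i$. Part 1 follows from Proposition C.1.

By Proposition 1, $\mathrm{DEEM}_N$ is well defined and feasible for all large $N$. By (6), the last sum in (4) vanishes for this policy, so
$$N\big(V^*-W^N(\mathrm{DEEM}_N)\big)=\sum_i\rho_iR_i.$$
Since $c_i(\alpha(i))/h_i=C(i)$, the first claim of Proposition C.2 gives part 2. If $C=0$, then every $C(i)$ is zero, and the second claim gives part 3. ∎
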